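# Deterministic algorithms with nearly optimal work for weighted averages of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T_1,T_2,\dots$ be nonexpansive self-mappings of a closed convex subset of the unit ball of a Hilbert space, and let $L=\sum_k\omega_kT_k$ be their average with nonincreasing weights. We ask how many evaluations of individual mappings a deterministic method needs, in the dimension-free worst case, to find $y$ with $\|y-Ly\|\le\varepsilon$. For $m$ equal weights and small $\varepsilon$ the exact order is $1/\varepsilon+m/\sqrt\varepsilon$, while Halpern's iteration needs order $m/\varepsilon$. For general weights the answer is

$$\frac1\varepsilon+\sum_{k:\ r_k>\varepsilon}\sqrt{\frac{r_k}{\varepsilon}},\qquad r_k=\sum_{i\ge k}\omega_i,$$

up to a constant rescaling of $\varepsilon$ and a factor $O(\sqrt{\log(1/\varepsilon)})$. An infinite family needs the same order of work as one mapping if and only if $\omega_k=O(k^{-2})$. No common fixed point is assumed. If there is one, our approximations converge strongly to the common fixed point of minimum norm.

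**Key–Words:** Nonexpansive mapping, Infinite family, Incremental algorithm, Oracle complexity, Minimum norm, Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $B$ is its closed unit ball, $C\subset B$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We are given finitely or countably many nonexpansive (that is, 1-Lipschitz) mappings $T_k:C\to C$ and positive weights $\omega_1\ge\omega_2\ge\cdots$ with sum 1. Put

$$L=\sum_k\omega_kT_k,\qquad L_n=\frac{\omega_1T_1+\dots+\omega_nT_n}{\omega_1+\dots+\omega_n},\qquad F=\bigcap_k Fix(T_k).$$

If $F\ne\emptyset$, then $Fix(L)=F$ by a lemma of Bruck [3].

Infinite families are often handled by the W-mapping [2], a nested composition of the $T_k$. For hierarchical fixed point problems over $F$ with a nonexpansive upper level $S$, He and Guo [1] proposed instead

$$x_{n+1}=P_C[\beta_n(1-\alpha_n)Sx_n+(1-\beta_n)L_nx_n].$$

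Their motive was that avoiding compositions should save computational work. They proved strong convergence under an error bound, by way of the relation $\|x_n-Lx_n\|\to0$, but did not quantify the work. This raises a basic question: how much work is needed to

$$\text{find } y\in C \text{ such that } \|y-Ly\|\le\varepsilon\ ? \tag{1}$$

An *evaluation* returns $T_kx$ for a chosen index $k$ and point $x\in C$. A deterministic method knows $C$ and the weights, and chooses each evaluation from the previous answers. Other operations, including $P_C$, are not counted. Let $N_\omega(\varepsilon)$ be the least $N$ such that, for every $H$ and $C$, some deterministic method solves (1) for every family with at most $N$ evaluations.

Halpern's iteration

$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Lx_n$$

solves (1) in $O(1/\varepsilon)$ steps, see Lieder [5] and also [4]. This is optimal for one mapping [6]. For $m$ mappings it uses $O(m/\varepsilon)$ evaluations, which to our knowledge is the best deterministic bound so far. Applied to a truncation of $L$, it uses $O(\varepsilon^{-2})$ evaluations when $\omega_k\asymp k^{-2}$.

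For sums of smooth convex functions, Woodworth and Srebro [7] showed that separate access to the summands does not help deterministic methods. The cyclic methods of [8] match the order of the full gradient method. Weight-dependent rates for a particular W-mapping scheme are given in [12]. Randomized methods lie outside our scope and can be faster. Variance reduction [9], applied to a regularized equation, needs about $m+1/\varepsilon$ evaluations in expectation, up to logarithms. See [10,11] for randomized results under weaker assumptions.

We show that for nonexpansive mappings separate access does help deterministic methods, and we determine by how much. Put

$$r_k=\sum_{i\ge k}\omega_i,\qquad \Phi(\varepsilon)=\frac1\varepsilon+\sum_{k:\ r_k>\varepsilon}\sqrt{r_k/\varepsilon}.$$

For all weights as above and $0<\varepsilon\le1/512$ we prove

$$\tfrac15\,\Phi(512\varepsilon)\le N_\omega(\varepsilon)\le c\sqrt{\log(1/\varepsilon)}\ \Phi(\varepsilon/64). \tag{2}$$

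For equal weights and for power weights we obtain the exact order. With $m$ equal weights it is $1/\varepsilon+m/\sqrt\varepsilon$, whereas every deterministic method that calls only the mappings $L_n$ needs order $m/\varepsilon$.

For equal weights, the idea is to cut the family into about $\varepsilon^{-1/2}$ batches and sweep through them about $\varepsilon^{-1/2}$ times. The order is chosen during each sweep, so that all batches are evaluated at nearly the same average point. A damping on dyadic time scales pays for the remaining imbalance.

Several ingredients are borrowed. We use control variates as in [13], and we evaluate light terms less often, as in gradient sliding [14]. The last part of the algorithm is a form of recursive regularization [15,16]. Choosing an order by vector balancing occurs in [17], where gradients are balanced. Here we balance the points of evaluation. The lower bound adapts constructions from [6,7].

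Our notation is as follows.

- $c$ is a positive absolute constant which may change from line to line.
- $a\asymp b$ means that $a/b$ lies between two positive constants.
- $\rightharpoonup$ and $\to$ denote weak and strong convergence.

## 2 Preliminaries

The first lemma is standard, and the second lets us pass between $H$ and $B$.

**Lemma 1** *Let $T:H\to H$ be nonexpansive and $A=I-T$. Then*

$$\langle Ax-Ay,x-y\rangle\ge\tfrac12\|Ax-Ay\|^2,\qquad x,y\in H.$$

*Moreover [18], if $x_n\rightharpoonup x$ and $Ax_n\to0$, then $Ax=0$.*

**Lemma 2** *Let the nonexpansive mappings $U_k:H\to H$ have a common fixed point $p$ with $\|p\|\le1/2$. Then, for $y\in B$,*

$$\Big\|y-\sum_k\omega_kU_ky\Big\|\le4\Big\|y-\sum_k\omega_kP_BU_ky\Big\|.$$

**Proof:** Put $z_k=P_BU_ky$ and $t_k=\|U_ky-z_k\|$. If $t_k>0$, then $\|z_k\|=1$ and $U_ky=(1+t_k)z_k$. So in all cases

$$\|y-p\|^2\ge\|U_ky-p\|^2\ge\|z_k-p\|^2+t_k,$$

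whence $t_k\le2\langle y-z_k,y-p\rangle$. Since $\|y-p\|\le3/2$, averaging gives $\sum\omega_kt_k\le3\|y-\sum\omega_kz_k\|$. The triangle inequality finishes the proof. □

For $w_1,\dots,w_q\in H$ put

$$V(w_1,\dots,w_q)=\sum_{a=1}^q\frac{\|w_a\|^2}{\sqrt{q(q-a+1)}},\qquad\text{so that}\quad\sum_a\|w_a\|^2\le qV. \tag{3}$$

Let $n=2^h$. Halving $\{0,\dots,n-1\}$ repeatedly gives $2^i$ dyadic intervals of *depth* $i$, for $0\le i\le h$. Given $g_0,\dots,g_{n-1}\in H$, write

$$g_E=\sum_{t\in E}g_t,\qquad Q_i=\sum_{\mathrm{depth}(E)=i}\|g_E\|^2,\qquad Q_i^*=\sum_{k=1}^{h-i}2^{-k/4}Q_{i+k}.$$

Note that $\sum_{k\ge1}2^{-k/4}<6$. Let $\mathcal E(t)$ be the set of left halves of dyadic intervals whose right half contains $t$. Its members partition $\{0,\dots,t-1\}$.

**Lemma 3** *Let $\delta_1,\dots,\delta_h\ge0$ have sum at most $1/2$. Put $\gamma_i=\frac12+\sum_{1\le k<i}\delta_k$ and*

$$x_t=x_0-\sum_{E\in\mathcal E(t)}\gamma_{\mathrm{depth}(E)}\,g_E,\qquad0\le t<n. \tag{4}$$

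*(i) For every $p\in H$,*

$$2\sum_t\langle g_t,x_t-p\rangle+\sum_{i=1}^h\delta_iQ_i\le2\|x_0-p\|^2+Q_h.$$

*(ii) Split each interval $E$ of depth $i$ into $q$ equal dyadic intervals, with first elements $t_1<\dots<t_q$. Put $V_E=V(x_{t_1}-x_{t_1},\dots,x_{t_q}-x_{t_1})$. Then $\sum_EV_E\le12Q_i^*$.*

**Proof:** (i) If $E',E''$ are the halves of $E$, then $2\langle g_{E'},g_{E''}\rangle=\|g_E\|^2-\|g_{E'}\|^2-\|g_{E''}\|^2$. Therefore

$$2\sum_t\langle g_t,x_0-x_t\rangle=\sum_{i=1}^h\gamma_i(Q_{i-1}-Q_i)=\tfrac12Q_0+\sum_{i=1}^h\delta_iQ_i-(\gamma_h+\delta_h)Q_h.$$

Now use $\gamma_h+\delta_h\le1$ and $2\langle\sum_tg_t,x_0-p\rangle\le\frac12Q_0+2\|x_0-p\|^2$.

(ii) The difference $x_{t_a}-x_{t_1}$ involves only the members of $\mathcal E(t_a)$ inside $E$. There is at most one of each depth $i+k$, where $1\le k\le\log_2q$. By the Cauchy–Schwarz inequality, $\|x_{t_a}-x_{t_1}\|^2$ is at most the sum of $6\cdot2^{k/4}\|g_{E'}\|^2$ over these members $E'$.

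A given $E'$ of depth $i+k$ occurs for at most $q2^{-k}$ values of $a$. Their weights in (3) add up to at most $q^{-1/2}\sum_{b\le q2^{-k}}b^{-1/2}\le2\cdot2^{-k/2}$. Summation proves (ii). □

The next lemma supplies the order of evaluation. Consider $\nu$ rounds. In each round, vectors $w_1,\dots,w_q$ arrive one at a time, and they may depend on all earlier decisions. On arrival each vector must receive a label from $\{1,\dots,q\}$ not yet used in that round. Let $u_a$ be the sum, over the completed rounds, of the vector labelled $a$ minus the mean of its round.

**Lemma 4** *There is a deterministic labelling rule such that, after the last round,*

$$\sum_{a=1}^q\|u_a\|^2\le e^6(\nu+q)\sum_{\text{rounds}}V(w_1,\dots,w_q).$$

**Proof:** Fix a round, let the $u_a$ have their values at its start, and put $U=\sum\|u_a\|^2$. We have $\sum u_a=0$. For a set $M$ of $b\ge1$ labels put

$$u_M=\sum_{a\in M}u_a,\qquad \varphi(M)=\frac1{\sqrt b}\Big(\|u_M\|^2+3\sum_{a\in M}\|u_a\|^2\Big),$$

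and let $\varphi(\emptyset)=0$. For $b\ge2$, the mean of $\varphi(M\setminus\{a\})$ over $a\in M$ is

$$\frac{(b-2)\|u_M\|^2+(3b-2)\sum_{a\in M}\|u_a\|^2}{b\sqrt{b-1}}\le\varphi(M)-b^{-3/2}\|u_M\|^2,$$

because $b(b-2)^2\le(b-1)^3$ and $(3b-2)^2\le9b(b-1)$. The same upper bound for the mean holds when $b=1$.

Put $\beta=\sqrt q/\nu$. When $w$ arrives and $M$ is the set of unused labels, choose the first $a\in M$ minimizing

$$\langle u_a,w\rangle+\beta\varphi(M\setminus\{a\}).$$

The minimum does not exceed the mean, so it is at most

$$\frac{\langle u_M,w\rangle}{b}+\beta\varphi(M)-\frac{\beta\|u_M\|^2}{b^{3/2}}\le\beta\varphi(M)+\frac{\|w\|^2}{4\beta\sqrt b}.$$

Initially $\beta\varphi(M)=3U/\nu$. If $w_i$ receives the label $a_i$, telescoping gives $\sum_i\langle u_{a_i},w_i\rangle\le3U/\nu+\nu V/4$. With $\bar w$ the mean of the round, the new value of $U$ is thus

$$U+2\sum_i\langle u_{a_i},w_i\rangle+\sum_i\|w_i-\bar w\|^2\le\Big(1+\frac6\nu\Big)U+(\nu+q)V.$$

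Iterating $\nu$ times from $U=0$ gives the result. □

## 3 Main result

For $j\ge0$ put

$$\Delta_j=(4^{-j-1},4^{-j}],\qquad D_j=\{k:r_k\in\Delta_j\},\qquad d_j=|D_j|.$$

Note that $d_0\ge1$. For $J\ge1$ put

$$\Lambda_J=4^J+\sum_{j<J}2^{J-j}d_j,\qquad \Lambda_J^*=4^J+\Big(\sum_{j<J}(2^{J-j}d_j)^{2/3}\Big)^{3/2}.$$

The definition of $\Phi$ and Hölder's inequality give

$$\Phi(4^{-J})\le\Lambda_J\le2\Phi(4^{-J}),\qquad\Lambda_J\le\Lambda_J^*\le\sqrt J\,\Lambda_J. \tag{5}$$

We describe the algorithm for nonexpansive mappings $T_k:H\to B$. This covers (1): use $T_kP_C$ in place of $T_k$ and project the output onto $C$. Indeed, $F$ is unchanged and $\|P_Cy-LP_Cy\|\le\|y-LP_Cy\|$.

Put $T(s)=T_k$ for $s\in(r_{k+1},r_k]$, and $A(s)=I-T(s)$. Then $L=\int_0^1T(s)\,ds$. For a *level* $l\ge0$, with $\sigma=4^{-l}$, and a vector $v\in H$, consider the equation

$$p=v+\int_\sigma^1T(s)p\,ds,\qquad\text{that is,}\qquad\sigma p+\int_\sigma^1A(s)p\,ds=v. \tag{6}$$

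It has a unique solution $p$ by the contraction principle. A *state* is a pair $(x,Y)$, where $x\in H$ and $Y:(\sigma,1]\to H$ is a step function. Its *error* is

$$\Big(\|x-p\|^2+\frac1\sigma\int_\sigma^1\|Y(s)-A(s)p\|^2ds\Big)^{1/2}.$$

All integrals computed by the algorithm are finite sums.

**A stage at level $l\ge1$.** The input is $v$ and a state $(x,Y)$. Put $K=1728e^6$ and $\eta=1/(800(K+6))$. Let $n=2^h$ be the least power of two with $n\ge1600/(\eta\sigma)$. For $0\le j<l$ put

$$\theta_j=2^{-j}+\frac{(2^{-j}d_j)^{2/3}}{\sum_{i<l}(2^{-i}d_i)^{2/3}}.$$

Let $\nu_j=2^{i_j}$ be the least power of two with $\nu_j\ge2^{-j}\sqrt{n/\theta_j}$. Since $2^{-j}\le\theta_j\le2$ and $n\ge4^l$,

$$1\le\nu_j\le2^{1-j}\sqrt{n/\theta_j}\le2^{-j}n. \tag{7}$$

Cut $\Delta_j$ into $q_j=2^{-j}n/\nu_j$ equal half-open intervals, called *cells*. Define $\delta_i$ by comparing the coefficients of $Q_i$ in

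$$\sum_{i=1}^h\delta_iQ_i=\frac1{72}\sum_{j<l}\theta_j\big(Q^*_{i_j}+Q^*_{h-j}\big). \tag{8}$$

As $\sum\theta_j\le3$, we have $\sum\delta_i\le1/2$. Finally put

$$G(s,z)=A(s)z-Y(s)+\frac1{1-\sigma}\Big(\sigma z-v+\int_\sigma^1Y\Big).$$

For each $j$ we run one copy of the rule of Lemma 4. Its labels are the cells of $\Delta_j$. Its rounds are the $\nu_j$ dyadic intervals of depth $i_j$, each of which contains $q_j$ multiples of $2^j$. Starting from $x_0=x$, do the following for $t=0,\dots,n-1$.

1. Compute $x_t$ by (4).
2. For each $j<l$ with $2^j\mid t$, give the vector $x_t-x_{t'}$ to the $j$th rule, where $t'$ is the first time of its current round. Let $Z_{j,t}$ be the cell returned.
3. Set
$$g_t=\sum_{j<l,\ 2^j\mid t}\frac{\eta n}{\nu_j}\int_{Z_{j,t}}G(s,x_t)\,ds.$$

Each $s\in\Delta_j$ lies in $Z_{j,t}$ for exactly $\nu_j$ times $t$, which we call the *visits* of $s$. Let $\bar x(s)$ and $Y^+(s)$ be the means of $x_t$ and of $A(s)x_t$ over these visits. The output is $(x^+,Y^+)$, where $x^+=(1-\sigma)^{-1}\int_\sigma^1\bar x(s)\,ds$.

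**The full algorithm.** Fix $J\ge1$. Start at level 0 with $x=v=0$ and $Y$ empty.

- *Descent.* For $l=1,\dots,J$, extend $Y$ by zero on $\Delta_{l-1}$ and run a stage at level $l$.
- *Ascent.* For $l=J,\dots,1$, add $\int_{\Delta_{l-1}}T(s)x\,ds$ to $v$. If $l>1$, restrict $Y$ to $(4^{1-l},1]$ and run a stage at level $l-1$.

The output $y_J$ is the final value of $v$.

**Remark 5** *Replacing the tail of $L$ by a constant both truncates and regularizes the problem. The descent releases the tail step by step. The ascent freezes it again, at increasingly accurate points.*

**Theorem 6** *Let $T_k:H\to B$ be nonexpansive. The algorithm uses at most $c\Lambda_J^*$ evaluations, and*

$$\|y_J-Ly_J\|\le16\cdot4^{-J}.$$

*If $F\ne\emptyset$, then $y_J\to P_F0$ as $J\to\infty$.*

**Proof:** The proof has six steps. The first two concern a single stage.

*Step 1. With $\bar x=\frac1n\sum_tx_t$ and $\mathcal D=\int_\sigma^1\|\bar x(s)-\bar x\|^2ds$, we have*

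$$n\mathcal D\le K\sum_i\delta_iQ_i. \tag{9}$$

Let $\bar x_j$ be the mean of $x_t$ over the multiples of $2^j$. It is also the mean of $\bar x(s)$ over $\Delta_j$. On the cell with label $a$ we have $\bar x(s)-\bar x_j=u_a/\nu_j$. Lemmas 4 and 3(ii) give

$$n\int_{\Delta_j}\|\bar x(s)-\bar x_j\|^2ds\le12e^6\Big(\frac{4^{-j}n}{q_j\nu_j}+\frac{4^{-j}n}{\nu_j^2}\Big)Q^*_{i_j}\le24e^6\theta_jQ^*_{i_j}.$$

Next, $\bar x-\bar x_j$ is the mean over all $t$ of $x_t-x_{2^j\lfloor t/2^j\rfloor}$. Apply Jensen's inequality, (3), and Lemma 3(ii) with depth $h-j$ and $q=2^j$. This gives

$$n|\Delta_j|\,\|\bar x_j-\bar x\|^2\le12\cdot2^{-j}Q^*_{h-j}\le12\theta_jQ^*_{h-j}.$$

The two left-hand sides add up to $n\int_{\Delta_j}\|\bar x(s)-\bar x\|^2ds$. Summing over $j$ and using (8), we get (9).

*Step 2. A stage divides the error by at least 20.*

For a function $f(s,z)$, let $[f]$ denote the integral over $s\in(\sigma,1]$ of the mean of $f(s,x_t)$ over the visits of $s$. Put $\mu=\sigma/(1-\sigma)\le1$, $b(s)=Y(s)-A(s)p$ and

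$$\mathcal A=\big[\|A(s)z-A(s)p\|^2\big],\qquad\mathcal X=\big[\|z-p\|^2\big],\qquad\mathcal B=\int_\sigma^1\|b\|^2.$$

Let $b_0$ be $b$ minus its mean on $(\sigma,1]$. Then $\int b_0=0$ and $\int\|b_0\|^2\le\mathcal B$. By (6),

$$G(s,z)=A(s)z-A(s)p+\mu(z-p)-b_0(s).$$

Also $[\langle b_0(s),z-p\rangle]=\int\langle b_0(s),\bar x(s)-\bar x\rangle\,ds\le\sqrt{\mathcal{BD}}$. Hence Lemma 1 yields

$$\frac2{\eta n}\sum_t\langle g_t,x_t-p\rangle=2\big[\langle G(s,z),z-p\rangle\big]\ge\mathcal A+2\mu\mathcal X-2\sqrt{\mathcal{BD}}.$$

The total mass of the integrals defining $g_t$ is at most $\eta\sum_j2^j|\Delta_j|\le2\eta$. So the Cauchy–Schwarz inequality gives

$$Q_h\le2\eta^2n\big[\|G\|^2\big]\le6\eta^2n(\mathcal A+\mu^2\mathcal X+\mathcal B).$$

Insert these two estimates and (9) into Lemma 3(i), and divide by $\eta n$:

$$\mathcal A+2\mu\mathcal X\le\frac{2\|x-p\|^2}{\eta n}+6\eta(\mathcal A+\mu^2\mathcal X+\mathcal B)+2\sqrt{\mathcal{BD}}-\frac{\mathcal D}{K\eta}.$$

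The last two terms together are at most $K\eta\mathcal B$. Since $6\eta\le1/2$,

$$\mathcal A+\mu\mathcal X\le\frac{4\|x-p\|^2}{\eta n}+2(K+6)\eta\mathcal B\le\frac{\sigma\|x-p\|^2+\mathcal B}{400}.$$

By Jensen's inequality, $\sigma\|x^+-p\|^2\le\mu\mathcal X$ and $\int\|Y^+(s)-A(s)p\|^2ds\le\mathcal A$. This proves the claim.

*Step 3. The descent ends with error at most 1.*

Let $p_l$ solve (6) at level $l$ with $v=0$. Then $\|p_l\|\le1$. Write $p=p_{l-1}$, $p'=p_l$ and $\sigma=4^{-l}$. Subtracting the two equations gives

$$4\sigma(p'-p)+\int_{4\sigma}^1(A(s)p'-A(s)p)\,ds=\int_\sigma^{4\sigma}T(s)p'\,ds.$$

Take the inner product with $p'-p$. Lemma 1 gives

$$\int_{4\sigma}^1\|A(s)p'-A(s)p\|^2ds\le6\sigma\|p'-p\|.$$

By the triangle inequality, passing to level $l$ changes an error $\rho$ into at most $2\rho+\xi_l$, where

$$\xi_l^2=\|p_l-p_{l-1}\|^2+6\|p_l-p_{l-1}\|+3\sup_s\|A(s)p_l\|^2\le28. \tag{10}$$

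By Step 2, the error after the stage at level $l$ is at most $\rho_l$, where

$$\rho_0=0,\qquad\rho_l=(2\rho_{l-1}+\xi_l)/20. \tag{11}$$

By induction $\rho_l\le1$.

*Step 4. We have $\|y_J-Ly_J\|\le16\cdot4^{-J}$ and $\|y_J-p_J\|\le2\rho_J$.*

Let $x^l$ be the current point and $p^l$ the current solution of (6) just before the ascent leaves level $l$. Thus $p^J=p_J$, and the solution at level 0 is $p^0=y_J$. With $\tau=4^{1-l}$,

$$\tau(p^{l-1}-p^l)+\int_\tau^1(A(s)p^{l-1}-A(s)p^l)\,ds=\int_{\Delta_{l-1}}(T(s)x^l-T(s)p^l)\,ds.$$

The right-hand side has norm at most $\tau\|x^l-p^l\|$. Take the inner product with $p^{l-1}-p^l$, and use Lemma 1 and $2ab\le a^2+b^2$. We obtain

$$\|p^{l-1}-p^l\|^2+\frac1\tau\int_\tau^1\|A(s)p^{l-1}-A(s)p^l\|^2ds\le\|x^l-p^l\|^2.$$

So the change of level at most doubles the error, and Step 2 gives

$$\|p^{l-1}-p^l\|\le\|x^l-p^l\|\le10^{l-J}\rho_J,\qquad 1\le l\le J.$$

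Summing, we get $\|y_J-p^l\|\le2\cdot10^{l-J}\rho_J$ and $\|y_J-x^l\|\le3\cdot10^{l-J}$. Since $y_J=\sum_{l=1}^J\int_{\Delta_{l-1}}T(s)x^l\,ds$,

$$\|y_J-Ly_J\|\le4^{-J}+\sum_{l=1}^J3\cdot4^{-l}\|x^l-y_J\|\le4^{-J}\Big(1+9\sum_{i\ge0}(2/5)^i\Big)=16\cdot4^{-J}.$$

*Step 5. At most $c\Lambda_J^*$ evaluations are used.*

The $q_j$ cells and the $d_j$ points $r_k\in\Delta_j$ cut $\Delta_j$ into at most $q_j+d_j$ pieces. A round needs one evaluation per piece. By (7) and the choice of $\theta_j$, a stage at level $l$ costs at most

$$\sum_{j<l}\nu_j(q_j+d_j)\le2n+2\sqrt n\Big(\sum_{j<l}(2^{-j}d_j)^{2/3}\Big)^{3/2}\le c\Lambda_l^*\le c\,2^{l-J}\Lambda_J^*.$$

There are at most two stages per level. The updates of $v$ cost at most $\sum_{j<J}(d_j+1)\le\Lambda_J^*$ in total.

*Step 6. If $F\ne\emptyset$, then $y_J\to x^*:=P_F0$.*

Since $A(s)x^*=0$ for all $s$, Lemma 1 and (6) give, with $\sigma=4^{-l}$,

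$$\frac12\int_\sigma^1\|A(s)p_l\|^2ds\le\sigma\langle p_l,x^*-p_l\rangle.$$

Hence $\|p_l\|\le\|x^*\|$, and $p_l-T_kp_l\to0$ for every $k$. By Lemma 1, every weak cluster point of $\{p_l\}$ lies in $F$. Its norm is at most $\|x^*\|$, so it equals $x^*$. Thus $p_l\rightharpoonup x^*$, and the norm bound gives $p_l\to x^*$.

As $\|A(s)p_l\|\le2\|p_l-x^*\|$, (10) shows that $\xi_l\to0$. Then $\rho_l\to0$ by (11), and Step 4 gives $y_J\to x^*$. □

We turn to the lower bound, which holds even under the assumption $F\neq\emptyset$ made in [1].

**Theorem 7** *Let $C=B$ be the unit ball of $\ell^2$ and let $J\ge1$. Suppose that a deterministic method solves (1) with $\varepsilon=4^{-J}/128$ in at most $N$ evaluations, for every family with $F\ne\emptyset$. Then $N\ge\Lambda_J/5$.*

**Proof:** We construct nonexpansive mappings $U_k$ of $\ell^2$ with a common fixed point of norm $1/2$, and take $T_k=P_BU_k$. They are built while the method runs. A *new* vector means a unit vector orthogonal to all points submitted so far and to all vectors chosen before. The output $y$ counts as a submitted point.

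*Step 1. For any $\varepsilon>0$, solving (1) requires $N\ge1/(4\varepsilon)-1$.*

Put $n=N+1$ and $a=1/(2\sqrt n)$. Choose a new vector $e_t$ after the $t$th query is submitted, and the remaining ones up to $e_n$ after the output. Let every $U_k$ be the isometry $U$ which acts on the coordinates $z_i=\langle z,e_i\rangle$ by

$$(z_1,\dots,z_n)\mapsto(2a-z_n,z_1,\dots,z_{n-1})$$

and leaves the orthogonal component unchanged. It fixes $a\sum e_i$. The $t$th answer involves only $e_1,\dots,e_t$, so the construction is consistent.

Since $y_n=0$, the $n$ coordinates of $y-Uy$ have sum $-2a$. Hence $\|y-Uy\|\ge1/n$, and Lemma 2 gives $\|y-Ly\|\ge1/(4n)$.

*Step 2. Construction of a second family.*

Put $n_j=2^{J-j}$ and $\Sigma=\sum_{j<J}n_jd_j$. For each $j<J$ with $d_j\ge1$ we build a chain of vectors $e_{j,1},\dots,e_{j,n_j}$. Put $R_j=\sqrt{n_jd_j/(4\Sigma)}$ and $a_j=R_j/\sqrt{n_j}$.

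Number consecutively the queries whose index lies in $D_j\cup D_{j+1}$. Choose $e_{j,i}$ as a new vector just after query number $id_j$ is submitted, or after the output if that query is never made. Let $M_{j,i}$ consist of the indices in $D_j\cup D_{j+1}$ not used by the queries numbered strictly between $(i-1)d_j$ and $id_j$.

At most $d_j-1$ indices are removed, and the weights are nonincreasing. Therefore

$$w_{j,i}:=\sum_{k\in M_{j,i}}\omega_k\ge r_{\max D_j}-4^{-j-2}\ge3\cdot4^{-j-2}. \tag{12}$$

Let $\Pi_{j,1}$ be the projection onto the hyperplane $\langle z,e_{j,1}\rangle=a_j$. For $i\ge2$ let $\Pi_{j,i}$ be the projection onto $\langle z,e_{j,i}-e_{j,i-1}\rangle=0$. Define

$$U_k=I-\sum_{(j,i):\ k\in M_{j,i}}(I-\Pi_{j,i}).$$

The hyperplanes with odd $i$ have mutually orthogonal normals, and so do those with even $i$. Hence $U_k$ is the mean of two reflections in affine subspaces, and is nonexpansive. Every $U_k$ fixes $\sum_{j,i}a_je_{j,i}$, which has norm $1/2$.

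Each answer is determined at the time it is given. Indeed, consider a query whose number for chain $j$ lies in $((i-1)d_j,id_j]$, with $i\le n_j$. Its point is orthogonal to $e_{j,i},e_{j,i+1},\dots$, so the terms of this chain after the $i$th vanish. The terms before the $i$th are already fixed. The $i$th term is absent unless the number is $id_j$, and then it is also fixed. After query number $n_jd_j$, the whole chain is fixed.

*Step 3. We have $N>\Sigma/4$.*

Suppose that $N\le\Sigma/4$. Call chain $j$ *unfinished* if it receives fewer than $n_jd_j$ queries. Each query counts for at most two chains, so the sum of $n_jd_j$ over the finished chains is at most $\Sigma/2$. Thus the sum of $R_j^2$ over the unfinished chains is at least $1/8$.

Fix an unfinished chain. Put $y_0=a_j$ and $y_i=\langle y,e_{j,i}\rangle$, so that $y_{n_j}=0$. Put

$$f_1=w_{j,1}(y_0-y_1),\qquad f_i=\tfrac12w_{j,i}(y_{i-1}-y_i)\ \ (2\le i\le n_j),\qquad f_{n_j+1}=0.$$

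The coordinate of $y-\sum\omega_kU_ky$ along $e_{j,i}$ is $f_{i+1}-f_i$. For some $i$ we have $y_{i-1}-y_i\ge a_j/n_j$, and $-f_i$ is a sum of at most $n_j$ of these coordinates. By (12), the component of $y-\sum\omega_kU_ky$ in the span of this chain has norm at least

$$\frac{3\cdot4^{-j-2}a_j}{2n_j^{3/2}}=\frac3{32}\,4^{-J}R_j.$$

The chains are mutually orthogonal, so Lemma 2 gives

$$\|y-Ly\|\ge\frac{3}{128\sqrt8}\,4^{-J}>\varepsilon,$$

a contradiction. Step 1 gives $N\ge4^J$, and hence $5N\ge4^J+\Sigma=\Lambda_J$. □

**Corollary 8** *Let $0<\varepsilon\le1/512$.*

*(i) Inequality (2) holds for all nonincreasing weights.*

*(ii) For $m$ equal weights, $N_\omega(\varepsilon)\asymp1/\varepsilon+m/\sqrt\varepsilon$ with absolute constants. A deterministic method that calls only $L_1,\dots,L_m$, and pays $n$ evaluations for $L_n$, needs at least $cm/\varepsilon$ evaluations in the worst case.*

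*(iii) Fix an infinite weight sequence and $\beta\ge1$. Then $N_\omega(\varepsilon)=O(\varepsilon^{-\beta})$ as $\varepsilon\to0$ if and only if $\omega_k=O(k^{-1-1/\beta})$. If $\omega_k\asymp k^{-a}$ with $a>1$, then $N_\omega(\varepsilon)\asymp\varepsilon^{-\max\{1,1/(a-1)\}}$. Here the constants depend on the sequence.*

**Proof:** (i) Use Theorem 6 with the least $J$ such that $16\cdot4^{-J}\le\varepsilon$, and Theorem 7 with the largest $J$ such that $4^{-J}\ge128\varepsilon$. Then apply (5) and the monotonicity of $\Phi$.

(ii) We have $d_j\le m$ and $d_0\ge3m/4$. So both $\Lambda_J$ and $\Lambda_J^*$ are of order $4^J+2^Jm$.

For the second assertion take $T_k=I$ for $k\le m/2$ and $T_k=P_BU$ otherwise, with $U$ as in Step 1 of Theorem 7. A solution of (1) satisfies $\|y-P_BUy\|\le2\varepsilon$. Each call to $L_n$ with $n>m/2$ amounts to one query to $P_BU$, and the other calls give no information. Hence at least $1/(8\varepsilon)-1$ calls with $n>m/2$ are needed.

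(iii) If $\omega_k=O(k^{-1-1/\beta})$, then $r_k=O(k^{-1/\beta})$. So $d_j=O(4^{\beta j})$ and $\Lambda_J^*=O(4^{\beta J})$. Conversely, Theorem 7 gives

$$4^J+\#\{k:r_k>4^{-J}\}\le\Lambda_J\le5N_\omega(4^{-J}/128). \tag{13}$$

If the right-hand side is $O(4^{\beta J})$, then $r_k=O(k^{-1/\beta})$, and $k\omega_{2k}\le r_k$ gives the stated decay. For $\omega_k\asymp k^{-a}$, the upper bound has just been proved. The lower bound follows from (13) and $r_k\asymp k^{1-a}$. □

For finite families, a bound on the distance to a solution can replace the boundedness of $C$.

**Corollary 9** *Let $L$ be any convex combination of $m$ nonexpansive mappings $T_k:H\to H$, with $Fix(L)\ne\emptyset$. Let $x_0$ and $R\ge dist(x_0,Fix(L))$ be given, and let $0<\varepsilon\le R$. A deterministic method finds $y$ with $\|y-Ly\|\le\varepsilon$ in at most*

$$c\big(R/\varepsilon+m\sqrt{R/\varepsilon}\big)$$

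*evaluations. Suppose also that $\|x-Lx\|\ge\gamma\,dist(x,Fix(L))$ on $H$, for a known $\gamma\in(0,1]$. Then a point within distance $\varepsilon$ of $Fix(L)$ is found in at most $c(1/\gamma+m/\sqrt\gamma)\log(2R/\varepsilon)$ evaluations.*

**Proof:** After translation and scaling, $x_0=0$ and $R=1/2$. Then $\|L0\|\le1$. Evaluate every $T_k0$. The nonexpansive mappings $T_kP_B-T_k0+L0$ take values in $2B$, and their average is $LP_B$.

Since $d_j\le m$, Theorem 6, rescaled by 2, gives $z$ with $\|z-LP_Bz\|\le\varepsilon/4$ at the stated cost. For $y=P_Bz$ we get $\|y-P_BLy\|\le\varepsilon/4$. Lemma 2, applied to the single mapping $L$, gives $\|y-Ly\|\le\varepsilon$.

Under the error bound, a run with tolerance $\gamma R/2$ halves the bound $R$. Repeating it proves the second assertion. □

**Remark 10** *(1) When $S=I$, the limit in Theorem 6 is the minimum norm solution sought in [1], and no error bound is needed. We make no convergence claim for a general upper level $S$.*

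*(2) Only evaluations are counted. The method stores vectors for each cell and each mapping in use. Its absolute constants are large and have not been optimized.*

*(3) For general weights, the ratio $\Lambda_J^*/\Lambda_J$ can be of order $\sqrt J$. We do not know whether $\Lambda_J^*$ can be replaced by $\Lambda_J$ in Theorem 6.*
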